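\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\pf}[1]{\noindent\emph{\textbf{#1:}} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Estimating the Hurst Parameter at a Nearly Parametric Rate under Arbitrary Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log price given by the integral of an unknown volatility with respect to fractional Brownian motion is sampled at $N$ equally spaced times, and the Hurst parameter $H\in(\frac12,1)$ is estimated. The volatility is exogenous. It need not be continuous, stationary or weakly dependent, and the returns may contain independent symmetric shocks with unknown and changing laws. In this generality the covariance of the returns, and hence the expected wavelet spectrum, can be exactly that of a fractional Gaussian noise whose Hurst parameter is wrong by order $1/\log N$. It is shown here that the minimax rate is nevertheless $N^{-1/2+o(1)}$, so the exponent is the same as for constant volatility. The estimator uses only the signs of the returns. Iterated weighted majorities make the effective volatility nearly constant, and an estimating equation that is orthogonal to any prescribed order removes what is left.
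\end{abstract}
\footnotetext[1]{\textbf{Key Words:} Fractional Brownian motion, long range dependence, stochastic volatility, seasonality, minimax rate, majority rule, higher-order orthogonality}

\section{Introduction}

Fractional Brownian motion (fBm) is the simplest model of long range dependence in asset returns. Its Hurst parameter $H$ measures the departure from the random walk value $\frac12$. When the volatility is constant, $H$ can be estimated from $N$ returns with an error of order $N^{-1/2}$, and no estimator does better \cite{bf,cgll}. The volatility of real returns, however, is seasonal, persistent and irregular, and each of these features affects the scaling laws from which $H$ is read off.

Bayraktar, Poor and Sircar \cite{bps} met this difficulty in their wavelet study of the S\&P 500. They modeled the log price as $\int\sigma\,dB^H$ and obtained the rate $N^{-1/2}$ for constant $\sigma$. For $\sigma$ H\"older continuous of order greater than $1-H$, they argued that the limiting slope of the log-scale spectrum still identifies $H$, but gave no rate. Later work on power variations recovered the rate $N^{-1/2}$ when a fixed time interval is sampled ever more finely and $\sigma$ has H\"older regularity above $\frac12$; see Corcuera et al.\ \cite{cnw}, Barndorff-Nielsen et al.\ \cite{bcp} and Bennedsen \cite{ben}. These results allow $\sigma$ to depend on $B^H$, but they need it to be almost constant over many consecutive observations. Pathwise estimators of roughness are studied in \cite{cd,hs}. A different class of models, in which the volatility multiplies the innovations before the fractional filter is applied, is treated in \cite{cnt,mw}.

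Here we ask how well $H$ can be estimated when nothing is assumed about the dynamics of an exogenous volatility. To our knowledge no polynomial rate was known, even for measurable $\sigma$ with values in $[1,2]$. We prove that the minimax exponent is $\frac12$.

\subsection{The Model}

Let $B^H$ be a standard fBm with $H>\frac12$, and take the sampling interval as the unit of time. We observe the returns
\begin{equation}\label{model}
R_j=\int_{j-1}^{j}\sigma_t\,dB^H_t+\zeta_j,\qquad j=1,\dots,N.
\end{equation}
Here $\sigma\ge0$ is a deterministic measurable function and the integral is a Wiener integral. The $\zeta_j$ are symmetric random variables, independent of one another and of $B^H$. They may vanish, or they may represent jumps or a Brownian component with its own volatility. They need not have any moments.

Put $\bar\sigma_j=\int_{j-1}^j\sigma_t\,dt$. For $L\ge1$, let $\mathcal C_N(L)$ be the class of these models for which $0<\bar\sigma_j<\infty$ and
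\begin{equation}\label{class}
\Big(\int_{j-1}^j\sigma_t^2\,dt\Big)^{1/2}\le L\bar\sigma_j,\qquad
\PP\{|\zeta_j|\le\bar\sigma_j\}\ge\frac1L,\qquad j=1,\dots,N.
\end{equation}
These are non-degeneracy conditions within each sampling interval. They impose no relation at all between the volatilities of different intervals. Since $\sigma$ may depend on $N$, self-similarity shows that fine sampling of a fixed interval is included.

\subsection{Robustness to Arbitrary Non-stationarities}

\begin{theorem}\label{main}
Fix $\frac12<H_-<H_+<1$ and $\delta>0$. There are a constant $c>0$ and estimators $\hat H_N$, depending on the data only through $\sgn R_1,\dots,\sgn R_N$, such that for all large $N$
\[
\sup_{H\in[H_-,H_+]}\ \sup_{\mathcal C_N(N^c)}\ \PP\big\{|\hat H_N-H|>N^{-1/2+\delta}\big\}\le N^{-c}.
\]
\end{theorem}

The class contains fractional Gaussian noise, for which local asymptotic normality rules out any rate faster than $N^{-1/2}$ \cite{bf,cgll}. The minimax rate over $\mathcal C_N(L_N)$ is therefore $N^{-1/2+o(1)}$ whenever $L_N=N^{o(1)}$.

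Stochastic volatility is covered by conditioning. For example, let $\zeta_j=0$, and let $\sigma$ be any measurable process independent of $B^H$ with $\sup_t\EE\{\sigma_t^p+\sigma_t^{-p}\}<\infty$ for every $p$. By the inequalities of Jensen and Markov, \eqref{class} holds with $L=N^c$ with probability tending to one. This includes log-normal volatility of any roughness and any persistence, multiplied by any seasonal factor bounded away from zero and infinity.

Some restriction on the dependence between $\sigma$ and $B^H$ is necessary. The paths of $B^H$ have unbounded variation on every interval, so a smooth $\sigma$ with values in $[\frac12,\frac32]$, chosen with knowledge of the path, can produce any prescribed returns.

\subsection{The Method and its Antecedents}

Signs and ratios of increments have long been used to remove an unknown scale \cite{bs,sk}. Signs solve our problem if $\sigma$ is constant on each sampling interval and $\zeta_j=0$. In general the covariance of two distant signs is about $m_im_j|i-j|^{2H-2}$, where the $m_j$ are unknown. They act as a new volatility.

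Our first step is to take weighted majorities of the signs over blocks, and to repeat this. With the right weights, the ratio $\theta$ of the lower and upper bounds on the $m_j$ improves to about $2\sqrt\theta/(1+\theta)$. This is the recursion of the arithmetic-geometric mean, and it converges quadratically. Block majorities come from statistical physics \cite{nvl}. The weights are those of the fundamental martingale of fBm \cite{nvv}, and the linearization of a block sum is a form of Taqqu's reduction principle \cite{taqqu}.

The first step leaves errors of size $N^{-\gamma}$, with $\gamma$ small. The second step constructs an estimating equation whose bias is an arbitrarily high power of these errors. This is the principle of higher-order influence functions and higher-order Neyman orthogonality \cite{bjw,msz,rltv}. In our problem every observation has its own nuisance parameters, and the main task is to show that such an equation exists and still carries information on $H$.

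In Section 2 we show that second moments are insufficient and analyze the majority transform. In Section 3 we define the estimator and prove Theorem \ref{main}. The estimating equation is constructed in the Appendix.

\section{The Iterated Majority Methodology}

Put $\alpha=2-2H$, and let $[\alpha_-,\alpha_+]\subset(0,1)$ be its range. All estimates are uniform in $\alpha$ and in the model. Let
\[
K(x)=|x|^{-\alpha},\qquad W(f)=\frac{\int f\,dB^H}{\sqrt{H(2H-1)}},
\]
\[
\|f\|_\alpha^2=\EE\{W(f)^2\}=\iint f(s)f(t)K(s-t)\,ds\,dt .
\]
If $f$ is supported in a unit interval, then $\|f\|_\alpha\le C\|f\|_2$, and $\|f\|_\alpha\ge\int f$ when $f\geq 0$. We set $\kappa=\frac12\min(\alpha_-,1-\alpha_+)$ and $\sgn0=0$.

\subsection{Scale Spectra and Arbitrary Volatility}

It is known that a multifractal volatility changes scaling exponents \cite{lud}. The following bounded version shows that the expected scale spectrum, like the mean of any quadratic statistic, cannot locate $H$ to better than $1/\log N$. It is not used in the proof of Theorem \ref{main}.

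\begin{theorem}\label{second}
Fix $H\in(\frac12,1)$ and let $\zeta_j=0$. For large $N$ there is a stationary process $\sigma$ with values in $[\frac12,\frac32]$, independent of $B^H$, such that $(R_1,\dots,R_N)$ has exactly the covariance of a multiple of fractional Gaussian noise with parameter $H-1/(20\log N)$.
\end{theorem}

\pf{Proof}
Let $\lambda=1/(10\log N)$. For $0<x\le N$, Taylor's formula gives
\[
x^{-\lambda}=N^{-\lambda}+\int(1-x/l)_+\,\nu(dl),
\]
where $\nu$ has density $\lambda(1+\lambda)l^{-1-\lambda}$ on $(0,N)$ and an atom $\lambda N^{-\lambda}$ at $N$. Replace the part of $\nu$ on $(0,1)$ by an atom at $(1-\alpha-\lambda)/(2-\alpha-\lambda)$, with mass $O(\lambda)$ chosen to preserve $\int_0^1l^{1-\alpha}\nu(dl)$. This also preserves $\int_0^1l^{2-\alpha}\nu(dl)$. Call the new measure $\nu'$ and the new right-hand side $r(x)$.

Then $r(x)=x^{-\lambda}$ on $[1,N]$. On $[0,1]$ the two functions have the same integrals against $x^{-\alpha}$ and $x^{1-\alpha}$. Hence $r(|s-t|)K(s-t)$ and $|s-t|^{-\alpha-\lambda}$ have the same integral over every product of two sampling intervals.

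The mass of $\nu'$ is $a^2=1-e^{-1/10}+o(1)$. Draw $l$ from $\nu'/a^2$, lay down a uniformly shifted grid of mesh $l$, and let $\xi_t$ take independent values $\pm1$, with equal probabilities, on its cells. Then $\sigma_t=N^{-\lambda/2}+a\xi_t$ lies in $[\frac12,\frac32]$ and satisfies $\EE\{\sigma_s\sigma_t\}=r(|s-t|)$.
\epf

\subsection{Local Variables and fBm}

A random variable $F$ with all moments finite is \emph{local} to an interval $I$ if it is a function of the $W(f)$, $f\in L^2(I)$, and of the $\zeta_j$ whose sampling intervals lie in $I$. Let $\mathcal H(I)$ be the closed span of these $W(f)$.

Let $|I|=1$ and $h\in C^1(I)$. Extend $h$ to a compactly supported Lipschitz function. Since $\|f\|_\alpha^2$ is a multiple of $\int|\hat f(\omega)|^2|\omega|^{\alpha-1}d\omega$, the Cauchy--Schwarz inequality gives $|\int fh|\le C\|f\|_\alpha\|h\|_{C^1(I)}$ for $f\in L^2(I)$. Thus, if $x$ is the center of $I$, there are $\eta_p\in\mathcal H(I)$ with
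\[
\EE\{\eta_pW(f)\}=\int_If(t)\frac{(t-x)^p}{p!}\,dt,\qquad\|\eta_p\|_2\le\frac C{p!}\qquad(p\ge0,\ f\in L^2(I)).
\]
Writing colons for Wick products \cite{janson}, we define the \emph{symbol} of $F$ to be the formal series
\[
f(z_0,z_1,\dots)=\sum_{q\ge0}\frac1{q!}\,\EE\Big\{F\,\wick{\Big(\sum_pz_p\eta_p\Big)^q}\Big\}.
\]
It describes the mean of $F$ when a smooth drift with derivatives $z_p$ at $x$ is added to the noise. Put $m^{(q)}(F)=\EE\{F\,\wick{\eta_0^q}\}$, and call $m(F)=m^{(1)}(F)$ the \emph{response} of $F$. These numbers do not change if $I$ is enlarged, because the conditional expectation of a Wick power is the Wick power of the projection.

We often multiply the unit of time by a factor $D$. The noise in the new unit, $W'(f)=D^{\alpha/2-1}W(f(\cdot/D))$, has the same law as $W$. Symbols change by the substitution
\begin{equation}\label{scaling}
z_p\ \longmapsto\ D^{-\alpha/2-p}z_p .
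\end{equation}

For symbols $f_i$ placed at distinct points $t_i$, $i\in S$, and a smooth function $h$, define
\begin{equation}\label{formal}
M_S(f;h)=\exp\Big(\sum_{i<j}\mathcal D_{ij}\Big)\prod_{i\in S}f_i(z_i)\,\Big|_{z_{i,p}=h^{(p)}(t_i)},
\end{equation}
where
\[
\mathcal D_{ij}=\sum_{p,p'}\partial_{t_i}^p\partial_{t_j}^{p'}K(t_i-t_j)\,\frac{\partial^2}{\partial z_{i,p}\,\partial z_{j,p'}}.
\]
This is a sum over \emph{diagrams}. One monomial is chosen at each site $i$, and its factors $z_p$ are called legs, with labels $p$. Each leg is either joined to a leg of another site or evaluated on $h$. The next lemma is Wick's theorem with a convergence estimate.

\begin{lemma}\label{diagram}
Let $F_i$, $i\in S$, be local to unit intervals whose centers $t_i$ are at least $R_0=R_0(|S|)$ apart, and let $f_i$ be their symbols. Then, for $r\ge0$ and the constant function $h\equiv u$,
\[
m^{(r)}\Big(\prod_{i\in S}F_i\Big)=\partial_u^rM_S(f;u)\big|_{u=0}.
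\]
The sum over diagrams converges absolutely and is bounded by $C_{|S|,r}\prod\|F_i\|_2$.
\end{lemma}

\pf{Proof}
Let $k=|S|$, and let $R\ge4$ be the least distance between the centers. A diagram with $n_{ij}$ edges between $i$ and $j$, and with $r_i$ legs of $i$ evaluated on $u$, has $q_i=r_i+\sum_jn_{ij}$ legs at $i$. Its combinatorial factor is $r!/(\prod n_{ij}!\prod r_i!)$. We have
\[
|\partial_{z_{p_1}}\cdots\partial_{z_{p_q}}f_i(0)|\le\sqrt{q!}\,\|F_i\|_2\prod_l\frac C{p_l!},\qquad
|K^{(p)}(x)|\le p!\,|x|^{-\alpha-p},
\]
and $q_i!\le k^{q_i}r_i!\prod_jn_{ij}!$. Summing over the labels gives the majorant
\begin{equation}\label{majorant}
C_{k,r}\prod_i\|F_i\|_2\sum_{(n_{ij})}(CkR^{-\alpha})^{\sum n_{ij}},
\end{equation}
which converges for $R\ge R_0$.

By independence we may integrate out the $\zeta_j$. Both sides of the identity are then continuous and multilinear on $L^{2k}$, so it suffices to take $F_i=\wick{e^{G_i}}$ with $G_i=W(g_i)$. In this case $f_i=\exp\sum_pz_p\EE\{G_i\eta_p\}$, and the left side is
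\[
\exp\Big(\sum_{i<j}\EE\{G_iG_j\}\Big)\Big(\sum_i\int g_i\Big)^r.
\]
Expanding $K$ in its Taylor series about $t_i-t_j$ gives the right side.
\epf

Before summation, each term of the majorant is a multiple of a power of $R$. Its convergence at $R_0$ therefore bounds its tails at larger distances. In particular, if $F$ and $F'$ are local to unit intervals whose centers are $k\ge R_0$ apart, then
\begin{equation}\label{cov}
\Cov(F,F')=\sum_{q=1}^{r}\frac{m^{(q)}(F)m^{(q)}(F')}{q!\,k^{q\alpha}}
+O\big(k^{-(r+1)\alpha}+k^{-1-\alpha}\big)\|F\|_2\|F'\|_2
\end{equation}
for each fixed $r\geq0$. It follows that for every $k\ge0$
\begin{equation}\label{maxcorr}
|\Cov(F,F')|\le C(1+k)^{-\alpha}\|F\|_2\|F'\|_2 .
\end{equation}

A \emph{spin sequence of scale $l$} is a sequence of odd functions $Y_j$ of $(W,\zeta)$, with $|Y_j|\le1$, such that $Y_j$ is local to $[(j-1)l,jl]$. Spins have mean zero. Unless stated otherwise, their responses are computed with $l$ as the unit of time.

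\begin{lemma}\label{moments}
For a spin sequence, numbers $|a_j|\le1$ and $p<\infty$,
\[
\Big\|D^{\alpha/2-1}\sum_{j=1}^Da_jY_j\Big\|_p\le C_p .
\]
\end{lemma}

\pf{Proof}
We use \cite[Theorem 1]{cdp}: if jointly Gaussian vectors $X_j$ have a covariance matrix bounded by $\lambda$ times its block diagonal, then $\EE\prod\phi_j(X_j)\le\prod\|\phi_j(X_j)\|_\lambda$ for $\phi_j\ge0$. By \eqref{maxcorr}, the hypothesis holds with $\lambda=CD^{1-\alpha}$ for vectors taken from the spaces $\mathcal H([j-1,j])$, $j\le D$. The inequality extends to bounded local variables by martingale approximation and Jensen's inequality. For real $a_j$, Hoeffding's lemma now gives $\EE\exp(x\sum a_jY_j)\le\exp(\lambda Dx^2/2)$, which implies the claim.
\epf

\subsection{Flattening the Volatility}

For $0<\beta\le1$, let $e_\beta$ be the probability density on $[0,1]$ proportional to $(t(1-t))^{(\beta-1)/2}$. It is classical (see \cite{nvv}) that
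\begin{equation}\label{equil}
\int_0^1e_\alpha(s)K(t-s)\,ds=v_\alpha:=\frac{\pi}{\cos(\pi\alpha/2)\,\mathrm B(\frac{1+\alpha}2,\frac{1+\alpha}2)},\qquad0<t<1 .
\end{equation}
Hence $\eta_0=W(e_\alpha)/v_\alpha$ for $I=[0,1]$, and every spin satisfies
\[
m(Y_j)\le\EE|\eta_0|=\sqrt{2/(\pi v_\alpha)}=:m_*(\alpha).
\]
We write $m_*=m_*(\alpha)$, and call a spin sequence \emph{$\theta$-flat} if $m(Y_j)\ge\theta m_*$ for all $j$.

The signs of the returns form a spin sequence of scale $1$. If $R_j=W(f)+\zeta_j$, Gaussian integration gives
\begin{equation}\label{start}
m(\sgn R_j)=\sqrt{\frac2\pi}\;\frac{\int f}{\|f\|_\alpha}\;\EE\exp\Big(-\frac{\zeta_j^2}{2\|f\|_\alpha^2}\Big)\ge\frac{m_*}{CL^2}.
\end{equation}
This is the only place where \eqref{class} is used.

Given $\gamma>0$, call a pair $(Y,\beta)$, consisting of a spin sequence and a number, \emph{good} if $Y$ is $(1-N^{-\gamma})$-flat and $|\beta-\alpha|\le N^{-\gamma}$. For a fixed function $Y$ of the data this is a non-random property, which depends on the true model.

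\begin{theorem}\label{flat}
There is a constant $C_0$, depending only on $H_\pm$, such that the following holds for every sufficiently small $\gamma>0$ and all large $N$. One can specify a family of at most $N^{C_0\gamma}$ pairs $(Y,\beta)$, with $\beta\in[\alpha_-,\alpha_+]$ and $Y$ of scale at most $N^{C_0\gamma}$, and a rule for selecting one of them. The sequences and the rule use only the signs of the returns. For every model in $\mathcal C_N(N^{\gamma/3})$, the selected pair is good with probability at least $1-N^{-\alpha_-/4}$.
\end{theorem}

First we analyze a single step. Given $\beta$ and an integer $D$, put $w_j=\int_{(j-1)/D}^{j/D}e_\beta$, and define the \emph{majority transform} of $Y$ by
\[
Y_i'=\sgn\sum_{j=1}^Dw_jY_{(i-1)D+j}.
\]
It is a spin sequence whose scale is $D$ times that of $Y$. Incomplete blocks are always discarded.

\begin{lemma}\label{majority}
There are constants $c_1\in(0,\frac12]$ and $C$ such that, if $Y$ is $\theta$-flat with $\theta>0$, then $Y'$ is $(\theta'-C\theta^{-2}D^{-\kappa/6})$-flat, where
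\[
\theta'=\begin{cases}
2c_1\sqrt\theta&\text{if }\beta=1,\\[2pt]
1-\Big(\dfrac{1-\theta}{1+\theta}+C|\beta-\alpha|\Big)^2&\text{if }\beta\in[\alpha_-,\alpha_+].
\end{cases}
\]
\end{lemma}

\pf{Proof}
Take $i=1$. Let $G_j$ be the projection of $Y_j$ on $\mathcal H([j-1,j])$, and write
\[
D^{\alpha/2}\sum w_jY_j=G+\Delta,\qquad G=D^{\alpha/2}\sum w_jG_j .
\]
The variables $Y_j-G_j$ have response zero. By \eqref{cov} their covariances are $O((1+|j-j'|)^{-\alpha-\kappa})$. Since $\sum w_j^2\le\|e_\beta\|_2^2/D$, we get $\Var\Delta\le CD^{-\kappa}$.

Let $\mu$ be the step function equal to $m(Y_j)$ on $[(j-1)/D,j/D)$. Again by \eqref{cov},
\[
\Cov(G_j,G_{j'})=m(Y_j)m(Y_{j'})\int_{j-1}^j\!\int_{j'-1}^{j'}K(s-t)\,ds\,dt+O\big((1+|j-j'|)^{-\alpha-\kappa}\big).
\]
The step function with values $Dw_j$ is within $CD^{-\beta/2}$ of $e_\beta$ in $L^2$. Therefore
\[
\Var G=\|\mu e_\beta\|_\alpha^2+O(D^{-\kappa}),\qquad \|\mu e_\beta\|_\alpha\ge\int\mu e_\beta\ge\theta m_*.
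\]
We may assume that $\theta^{-2}D^{-\kappa}$ is small, since otherwise the lemma is trivial. With $x=D^{-\kappa/3}$,
\[
\PP\{Y_1'\ne\sgn G\}\le\PP\{|G|\le x\}+\PP\{|\Delta|\ge x\}\le C\theta^{-1}D^{-\kappa/3}.
\]
In the new unit of time $G$ has response $\int\mu e_\beta$, by \eqref{scaling}. It follows that
\begin{equation}\label{newresp}
m(Y_1')=\sqrt{\frac2\pi}\;\frac{\int\mu e_\beta}{\|\mu e_\beta\|_\alpha}+O(\theta^{-2}D^{-\kappa/6}).
\end{equation}
For $\beta=1$ we have $\|\mu\|_\alpha^2\le Cm_*\int\mu$, which gives the first case.

For the second case put $\phi=\mu e_\beta/(m_*e_\alpha)$. From $2\phi(s)\phi(t)\le\phi(s)^2+\phi(t)^2$ and \eqref{equil} we obtain $\|\phi e_\alpha\|_\alpha^2\le v_\alpha\int\phi^2e_\alpha$. The main term of \eqref{newresp} is thus at least $m_*\cos\omega$, where $\omega$ is the angle between $\phi$ and $1$ in $L^2(e_\alpha)$. As $\theta\le\mu/m_*\le1$,
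\[
\sin\omega\le\Big\|\frac{2\phi}{1+\theta}-1\Big\|_{L^2(e_\alpha)}
\le\frac{1-\theta}{1+\theta}+2\Big\|\frac{e_\beta}{e_\alpha}-1\Big\|_{L^2(e_\alpha)}
\le\frac{1-\theta}{1+\theta}+C|\beta-\alpha| .
\]
Finally, $\cos\omega\ge1-\sin^2\omega$. (For $\beta=\alpha$ the bound on $\omega$ is the Kantorovich inequality $\cos\omega\ge2\sqrt\theta/(1+\theta)$.)
\epf

\pf{Proof of Theorem \ref{flat}}
Let $\theta_*=c_1^2/2$ and $\theta_0=N^{-\gamma}$. Writing $\varepsilon_r=1-\theta_r$, define
\[
\theta_{r+1}=c_1\sqrt{\theta_r}\quad\text{if }\theta_r<\theta_*,\qquad
\varepsilon_{r+1}=\varepsilon_r^2\quad\text{if }\theta_r\ge\theta_* .
\]
Stop at the first index $r^*$ with $\varepsilon_{r^*}\le N^{-\gamma}$. Put $D_r=\lceil(\theta_r\varepsilon_r)^{-b}\rceil$, where the large constant $b$ will depend only on $H_\pm$. There are $O(\log\log N)$ steps. Summing geometric series gives
\[
\sum_{r\le r^*}\log\frac1{\theta_r\varepsilon_r}\le6\gamma\log N+O(\log\log N).
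\]
Hence $\prod_{r\le r^*}(D_r+1)\le N^{C_0\gamma}$ with $C_0=7b$.

Let $Y^0_j=\sgn R_j$, and let $Y^{r+1}$ be the majority transform of $Y^r$ with parameters $\beta_r$ and $D_r$. We take $\beta_r=1$ if $\theta_r<\theta_*$. Otherwise $\beta_r$ ranges over $D_r+1$ equally spaced points spanning $[\alpha_-,\alpha_+]$. Our family consists of the resulting pairs $(Y^{r^*},\beta_{r^*})$.

Call a list $(\beta_r)$ \emph{accurate} if $|\beta_r-\alpha|\le c_2\varepsilon_r$ whenever $\theta_r\ge\theta_*$. Here $c_2\le1$ is so small that the second case of Lemma \ref{majority} gives $\theta'\ge1-\varepsilon_r^2/(1+\theta_*/2)^2$. The error term of that lemma is at most $C(\theta_r\varepsilon_r)^{b\kappa/6-2}$, and $Y^0$ is $\theta_0$-flat by \eqref{start}. If $b$ is large, it follows by induction that $Y^r$ is $\theta_r$-flat for every fixed accurate list $\beta_0,\dots,\beta_{r-1}$.

It remains to select the $\beta_r$. Suppose $\theta_r\ge\theta_*$, and let $\hat\rho(k)$ be the sample mean of $Y^r_jY^r_{j+k}$. We choose the grid point nearest to
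\[
\frac{\log\hat\rho(D_r)-\log\hat\rho(D_r^2)}{\log D_r},
\]
or any grid point if this is undefined.

Fix an accurate list $\beta_0,\dots,\beta_{r-1}$ and $k\in\{D_r,D_r^2\}$. The product $Y_j^rY_{j+k}^r$ is local to an interval of length $k+1$. Applying \eqref{maxcorr} with this length as the unit gives $\Var\hat\rho(k)\le N^{C\gamma-\alpha_-}$. So, except with probability $N^{C\gamma-\alpha_-/2}$, the variable $\hat\rho(k)$ is within $N^{-\alpha_-/4}$ of its mean. For small $\gamma$ this distance is less than $k^{-\alpha-\kappa}$, and \eqref{cov} gives
\[
\theta_r^2-CD_r^{-\kappa}\le\frac{k^\alpha\hat\rho(k)}{m_*^2}\le1+CD_r^{-\kappa}.
\]
For large $b$ we conclude that $|\beta_r-\alpha|\le C\varepsilon_r/\log D_r$, with $C$ independent of $b$. Since $D_r\ge4^b$, this is at most $c_2\varepsilon_r$ once $b$ is large enough. A union bound over $r$, $k$ and the fixed accurate lists shows that the selected list is accurate with probability at least $1-N^{-\alpha_-/4}$.
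\epf

Theorem \ref{flat} already yields a polynomial rate, but with a small exponent. In the next section we raise the exponent to $\frac12$.

\section{Hurst Parameter Estimation from the Flattened Series}

\subsection{Filtering the Residual Volatility}

On a much longer time scale, a normalized flat spin has symbol $z_0+c(z)$, where $c$ is small, unknown and different for each spin. We look for a statistic whose mean does not depend on these perturbations up to a high order. We also require insensitivity to a slowly varying drift $h$. This will make the statistic weakly dependent across time windows even when $H>\frac34$.

Let $c_1,\dots,c_d$ be polynomials in $z_0,z_1,\dots$ without constant term, and let $h$ be a polynomial in $t$. We say that $(c,h)$ has \emph{order} $P$ if only $z_0,\dots,z_P$ occur and $\deg h\le P$. We regard the coefficients as variables. The coefficient $c_{i,\mu}$ of a monomial $\mu$ in $c_i$ is given \emph{weight} $1+\deg\mu$, and each coefficient of $h$ is given weight $1$.

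\begin{theorem}\label{orth}
Fix $\alpha_0\in(0,1)$ and integers $P,Q\ge2$. There are an integer $d$, an open interval $\mathcal U\ni\alpha_0$, a non-empty open set $\mathcal V\subset\{0<t_1<\dots<t_d<1\}$ and polynomials
\[
\Phi_{\beta,t}(y_1,\dots,y_d)=\sum_{S\subset\{1,\dots,d\}}\varphi_S(\beta,t)\prod_{i\in S}y_i ,
\]
with coefficients smooth on $\mathcal U\times\mathcal V$, having the following properties. For $\alpha,\beta\in\mathcal U$ and $t\in\mathcal V$, let
\[
B(\alpha,\beta,t;c,h)=\sum_S\varphi_S(\beta,t)\,M_S(z_0+c;h),
\]
where $M_S$ is computed with the exponent $\alpha$. Then:
\begin{enumerate}
\item[(i)] for $(c,h)$ of order $P$, $B(\alpha,\alpha,t;c,h)$ has no terms of weight at most $Q$;
\item[(ii)] $\partial_\beta B(\alpha,\beta,t;0,0)=1$ at $\beta=\alpha$.
\end{enumerate}
\end{theorem}

The proof is algebraic and is given in the Appendix.

\subsection{The Estimator and its Rate}

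Let $\gamma>0$ be small; it will be chosen in terms of $\delta$ and $H_\pm$. Put
\[
D=\lceil N^\gamma\rceil,\qquad\tau=D^{-\alpha_-/6},\qquad r_0=\lceil1/\alpha_-\rceil .
\]
Choose $P$ and $Q$, independent of $N$, so that $D^{-P\alpha_-/2}\le1/N$ and $\tau^{Q-r_0}\le1/N$. Cover $[\alpha_-,\alpha_+]$ by finitely many open intervals, each relatively compact in one of the intervals $\mathcal U$ of Theorem \ref{orth}. For each of them fix a smooth probability density $\chi$ with compact support in the corresponding $\mathcal V$.

Let $(Y,\tilde\beta)$ be the pair selected in Theorem \ref{flat}. For large $N$, the interval $\mathcal I=[\tilde\beta-N^{-\gamma},\tilde\beta+N^{-\gamma}]$ lies in a member of the cover. We use $d$, $\Phi$ and $\chi$ from the first such member. Divide the spins into $J$ windows of $D$ spins each, so that $J\ge\frac14N^{1-(C_0+1)\gamma}$. Put $\tilde Y_j=D^{\tilde\beta/2}Y_j/m_*(\tilde\beta)$, and for the $i$th window let
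\[
U_i(\beta)=D^{-d}\sum_{\mathbf j\in\{1,\dots,D\}^d}\chi(t_{\mathbf j})\,
\Phi_{\beta,t_{\mathbf j}}\big(\tilde Y_{(i-1)D+j_1},\dots,\tilde Y_{(i-1)D+j_d}\big),
\]
where $t_{\mathbf j}$ has coordinates $(j_l-\frac12)/D$. With $\bar U=J^{-1}\sum_iU_i$, let $\hat\alpha$ be the smallest minimizer of $|\bar U|$ on $\mathcal I$. The estimator is
\[
\hat H_N=1-\hat\alpha/2 .
\]

\pf{Proof of Theorem \ref{main}}
We first treat a fixed good pair $(Y,\tilde\beta)$. Multiplicative constants may now depend on $\gamma$.

\emph{Moments.} Expand $\chi\varphi_S(\beta,\cdot)$ in a Fourier series on $[0,1]^d$. The coefficients and their first two $\beta$-derivatives decay rapidly, uniformly in $\beta$. This writes $U_i$ as an absolutely convergent combination of products of at most $d$ sums $D^{-1}\sum_ja_j\tilde Y_{(i-1)D+j}$, with $|a_j|=1$. Since $D^{\tilde\beta-\alpha}\to1$, Lemma \ref{moments} and H\"older's inequality give
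\begin{equation}\label{Umom}
\Big\|\sup_{\beta\in\mathcal I}\big(|U_i|+|U_i'|+|U_i''|\big)\Big\|_p\le C_p,\qquad p<\infty .
\end{equation}

\emph{Mean and responses.} Take the window length as the unit of time, and write the symbol of $\tilde Y_j$ as $z_0+c_j(z)$. There is no constant term, because $\EE Y_j=0$. Since the pair is good, the coefficient of $z_0$ in $c_j$ is $O(N^{-\gamma}\log N)$. By \eqref{scaling}, the coefficient of any other monomial $z_{p_1}\cdots z_{p_q}$ is
\begin{equation}\label{size}
O\big(D^{-(q-1)\alpha/2-p_1-\dots-p_q}\big).
\end{equation}
Thus a coefficient of weight $w$ is $O(\tau^w)$.

On the support of $\chi$ the spins are separated by at least a constant multiple of $D$ spin lengths, so Lemma \ref{diagram} applies. Discard from each $c_j$ the monomials that have degree above $P$ or contain a label above $P$. The factor in \eqref{size} is at most one at every site, and at most $D^{-P\alpha/2}$ at a site with a discarded monomial. By the majorant \eqref{majorant}, the discarded diagrams contribute $O(D^{-P\alpha/2})=O(1/N)$ in total.

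For the truncated symbols and $h\equiv u$, the function $B$ is a polynomial in finitely many variables with bounded coefficients. By (i), its coefficient of $u^r$ at $\beta=\alpha$ is $O(\tau^{Q-r})$. Hence
\begin{equation}\label{resp}
m^{(r)}(U_i(\alpha))=O(1/N),\qquad r=0,1,\dots,r_0 .
\end{equation}
The case $r=0$ is the mean. The same expansion, with (ii), gives $\EE\{U_i'(\alpha)\}=1+O(\tau)$.

\emph{Variance.} The variable $U_i(\alpha)$ is local to the $i$th window. By \eqref{cov}, \eqref{Umom} and \eqref{resp},
\[
|\Cov(U_i(\alpha),U_{i+k}(\alpha))|\le CN^{-2}+C(1+k)^{-1-\alpha_-}.
\]
Therefore $\EE\{\bar U(\alpha)^2\}\le C/J$. From \eqref{maxcorr} and \eqref{Umom} we also get $\Var\bar U'(\alpha)\le CJ^{-\alpha_-}$.

\emph{Conclusion.} By these bounds and Markov's inequality, the inequalities
\[
|\bar U(\alpha)|\le\tfrac12N^{-1/2+\delta},\qquad|\bar U'(\alpha)-1|\le\tfrac14,\qquad\sup_{\mathcal I}|\bar U''|\le\tfrac18N^\gamma
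\]
all hold except with probability
\begin{equation}\label{fail}
CN^{(C_0+1)\gamma-2\delta}+CJ^{-\alpha_-}+C_pN^{-p\gamma}.
\end{equation}
When they hold, $\bar U'\ge\frac12$ on $\mathcal I$. Since $\alpha\in\mathcal I$, we have $|\bar U(\hat\alpha)|\le|\bar U(\alpha)|$. So $|\hat\alpha-\alpha|\le4|\bar U(\alpha)|$, and $|\hat H_N-H|\le N^{-1/2+\delta}$.

Finally, sum \eqref{fail} over the good pairs, of which there are at most $N^{C_0\gamma}$, and add the probability that the selected pair is not good. Take $p=C_0+1$. Because $C_0$ does not depend on $\gamma$, the total is $O(N^{-\gamma})$ when $\gamma$ is small enough. This proves the theorem with $c=\gamma/3$.
\epf

\section{Conclusion}

For $H>\frac12$, exogenous volatility leaves the minimax exponent for the Hurst parameter equal to $\frac12$, whatever its seasonality, persistence or roughness. The same holds when independent symmetric shocks are added. This robustness is not visible in second moments, which can misplace $H$ by order $1/\log N$. It is recovered from higher-order correlations of the signs of the returns.

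The result is asymptotic. The constants grow quickly as $\delta$ decreases or $H$ approaches $\frac12$ or $1$, and we do not claim that the estimator is practical at present sample sizes. We have not determined the factor $N^{o(1)}$, and we have not treated an unknown drift or feedback from prices to volatility.

\appendix
\section{Appendix}

We prove Theorem \ref{orth} by cancelling the terms of $B$ one weight at a time. Section \ref{A1} shows that the lowest surviving term always has a certain invariance. Section \ref{A2} shows that every term with this invariance can be cancelled. We may assume that $P$ is odd, and we write $K_{ij}=K(t_i-t_j)$.

\subsection{Lowest-Order Terms and Symmetries}\label{A1}

For a set $S$ of sites, define
\[
[y_S]_\beta=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{ij\in\mathcal M}|t_i-t_j|^{-\beta}\prod_{i\text{ unmatched}}y_i ,
\]
where $\mathcal M$ ranges over the partial matchings of $S$. Let $E_S(c,h)$ be obtained from $[y_S]_\alpha$ by replacing each $\prod_{i\in S'}y_i$ with $M_{S'}(z_0+c;h)$.

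A site $i$ is \emph{marked} in a diagram, or in a monomial, if a coefficient of $c_i$ occurs. By inclusion and exclusion, $E_S$ is the sum of the diagrams in which no edge joins two unmarked sites. The single leg of an unmarked site is therefore joined to a marked site or evaluated on $h$. It follows that every term of $E_S$ has weight at least $|S|$. Equality holds exactly when every leg of a marked site is joined to an unmarked site.

To write these terms down, put
\[
c_i[A]=\Big(\prod_{j\in A}\sum_p\partial_{t_i}^pK_{ij}\,\partial_{z_p}\Big)c_i\,\Big|_{z=0},\qquad
\ell_{ij}=c_i[\{j\}]+c_j[\{i\}] .
\]
A \emph{star forest} on $S$ is a graph with vertex set $S$ whose components are isolated vertices $j$, single edges $ij$, or stars with a center $i$ and a set $A$ of at least two leaves. Give these components the values $h(t_j)$, $\ell_{ij}$ and $c_i[A]$ respectively. For a star forest $\pi$, let $\Lambda_\pi$ be the product of the values. The part of $E_S$ of weight $|S|$ is
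\begin{equation}\label{stars}
\Lambda_S=\sum_{\pi\text{ on }S}\Lambda_\pi .
\end{equation}

Some perturbations, such as a shift of time, cannot be detected. They are one-dimensional analogues of the higher symmetries of the Laplacian \cite{east}, and we describe them directly. Write $K^{(p)}(x)=k_px^{-p}K(x)$, and note that $k_p\ne0$. Let $u(s,t)$ be a symmetric polynomial of degree at most $P$ in each variable, and define polynomials $g_p$ by
\[
u(s,t)=\sum_{p=0}^Pk_p\,g_p(s)(s-t)^{P-p}.
\]
Then $\deg g_p\le P+p$. Let $\mathfrak g$ be the space of these $g=(g_0,\dots,g_P)$. An element of $\mathfrak g$ is determined by its values at $P+1$ points. For the differential operator $\Gamma=\sum_p g_p\partial^p$ we have $\Gamma_sK(s-t)=u(s,t)(s-t)^{-P}K(s-t)$. Since $P$ is odd,
\begin{equation}\label{ward}
(\Gamma_s+\Gamma_t)K(s-t)=0 .
\end{equation}
Put $\partial_g=\sum_{i,p}g_p(t_i)\,\partial/\partial c_{i,z_p}$. A polynomial in the coefficients of order $P$ is \emph{invariant} if it is annihilated by every $\partial_g$, $g\in\mathfrak g$. By \eqref{ward}, each $\ell_{ij}$ is invariant, and hence so is each $\Lambda_\pi$.

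\begin{lemma}\label{sym}
(a) On a set of at least $2P+2$ sites, every invariant linear form in the variables $c_{i,z_p}$, $p\le P$, is a linear combination of the $\ell_{ij}$.

(b) Let $B_s$ be the part of weight $s$ of a linear combination of the $E_S$. If $B_{s-2}$ vanishes for all $(c,h)$ of order $3P$, then the restriction of $B_s$ to order $P$ is invariant.
\end{lemma}

\pf{Proof}
(a) It suffices to show that every common zero of the $\ell_{ij}$ comes from $\mathfrak g$. Put $u_i(x)=\sum_pk_pc_{i,z_p}(t_i-x)^{P-p}$. The equation $\ell_{ij}=0$ says that $u_i(t_j)=u_j(t_i)$. Choose a set $Z$ of $P+1$ sites. Interpolation gives a polynomial $u$, of degree at most $P$ in each variable, with $u(t_i,\cdot)=u_i$ for $i\in Z$. For $j\notin Z$, the polynomials $u_j$ and $u(\cdot,t_j)$ agree at the points of $Z$, so they are equal. Hence $u(t_j,t_{j'})=u(t_{j'},t_j)$ for all $j,j'\notin Z$. There are at least $P+1$ such sites, so $u$ is symmetric, and $u_i=u(t_i,\cdot)$ for every $i$.

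(b) Let $\Gamma_i$ be the derivation that sends $z_{i,p}$ to the linear form expressing $(\Gamma h)^{(p)}(t_i)$ in the derivatives of $h$ at $t_i$. The coefficients of the commutator $[\mathcal D_{ij},\Gamma_i+\Gamma_j]$ are derivatives of the left side of \eqref{ward}, so the commutator vanishes. By \eqref{formal}, the derivative of $M_S(f;h)$ in the direction $\dot f_i=\Gamma_if_i$, $\dot h=-\Gamma h$ is therefore zero.

For $f_i=z_0+c_i$ this direction is the vector field $\partial_g+V$, where $V$ is given by $\dot c_i=\Gamma_ic_i$ and $\dot h=-\Gamma h$. Now $V$ preserves weight and $\partial_g$ lowers it by two, so $\partial_gB_s=-VB_{s-2}$. At a point of order $P$ the vector $V$ has order $3P$, and hence $VB_{s-2}$ vanishes there.
\epf

\subsection{Separation of Star Forests}\label{A2}

Fix $\alpha$ and a finite ordered index set, and let the $t_i$ range over the region where they are increasing. Let $\FF$ be the field generated over $\mathbb C$ by the functions $t_i$ and $K_{ij}$.

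For each pair $ij$ there is a loop in the complex configuration space that winds once around the hyperplane $t_i=t_j$ and has winding number zero around the others. Analytic continuation along it is an automorphism of $\FF$. It multiplies $K_{ij}$ by $e^{-2\pi\sqrt{-1}\,\alpha}\ne1$ and fixes all other generators.

Given a set $S$, let $\FF_S$ be the subfield generated by all the $t_i$ and by the $K_{ij}$ with $\{i,j\}\not\subset S$. For a simple graph $G$ on $S$, put $K^G=\prod_{ij\in G}K_{ij}$. The automorphisms belonging to pairs in $S$ are $\FF_S$-linear, and the $K^G$ are joint eigenvectors with distinct systems of eigenvalues. Hence
\begin{equation}\label{indep}
\text{the }K^G\text{ are linearly independent over }\FF_S .
\end{equation}

For the induction we enlarge the class of functions $h$. Let $T$ and $X$ be disjoint sets of indices, called sites and sources, and let
\begin{equation}\label{field}
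h(t)=\sum_{p=0}^Ph_pt^p+\sum_{x\in X}\sum_{p=0}^Ph_{x,p}\,\partial_{t_x}^pK(t_x-t),
\end{equation}
with all coefficients of weight one. Let $\cP_s(T)$ be the $\FF$-space of invariant polynomials of weight $s$, in these coefficients and those of the $c_i$ of order $P$, $i\in T$, that are affine in each $c_i$. Let $\cL_s(T)\subset\cP_s(T)$ be the span of the $\Lambda_S$ with $S\subset T$ and $|S|=s$.

\begin{lemma}\label{sep}
For all $s,n\ge0$ there is a number $d(s,n)$ such that $\cL_s(T)=\cP_s(T)$ whenever $|X|\le n$ and $|T|\ge d(s,n)$.
\end{lemma}

\pf{Proof}
We use induction on $s$, for all $n$ at once. The case $s=0$ is trivial. Let $d_1=\max_{s'<s}d(s',n+s)$ and $\cQ(T)=\cP_s(T)/\cL_s(T)$.

\emph{Step 1: if $T_0\subset T$ and $|T_0|\ge d_1$, then the natural map $\cQ(T_0)\to\cQ(T)$ is onto.}
Expand an element of $\cP_s(T)$ in the variables of the sites outside $T_0$. Consider a term
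\begin{equation}\label{top}
\Psi\prod_{i\in A}c_{i,\mu_i},\qquad\emptyset\ne A\subset T\setminus T_0,
\end{equation}
with $|A|$ as large as possible. Here $\Psi$ involves only $h$ and the sites of $T_0$. By maximality, the coefficient of $\prod_{i\in A}c_{i,\mu_i}$ after applying $\partial_g$ is $\partial_g\Psi$. So $\Psi$ is invariant.

Now regard the points of $A$ as additional sources, and let $\Lambda^+$ denote \eqref{stars} with the enlarged $h$. The polynomial on the left below is invariant and has weight $s-|A|$. By the induction hypothesis,
\begin{equation}\label{ind}
\Psi\prod_{i\in A}\mu_i(h_{i,0},\dots,h_{i,P})=\sum_{S'\subset T_0}b_{S'}\Lambda^+_{S'} .
\end{equation}
In $\Lambda^+_{S'}$, an isolated vertex $j$ contributes the extra terms $h_{i,p}\partial_{t_i}^pK_{ij}$. These are the contributions of $j$ as a leaf of $i$, with $h_{i,p}$ in place of $\partial_{z_p}$. Thus the part of $\Lambda_{S'\cup A}$ in which all of $A$ is marked is obtained from $\Lambda^+_{S'}$ as follows: for each $i\in A$, replace $h_{i,p}$ by $\partial_{z_p}$, apply the result to $c_i$, and set $z=0$.

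By \eqref{ind}, the corresponding part of $\sum b_{S'}\Lambda_{S'\cup A}$ is a positive integer multiple of \eqref{top}. Its other terms mark fewer sites outside $T_0$. Subtracting a multiple of this element of $\cL_s(T)$ removes \eqref{top}. Repeating the operation proves the claim.

We note for the next step that \eqref{ind} is a linear system in which every $K_{ij}$ on the right has an index in $T_0$. If $A\subset S\subset T\setminus T_0$ and $\Psi$ has coefficients in $\FF_S$, the $b_{S'}$ can therefore be taken in $\FF_S$.

\emph{Step 2: suppose that $T'\subset T''$, $|T'|\ge d_1$, and $\cQ(T')\to\cQ(T'')$ is one-to-one. Then $\Lambda_\pi\in\cL_s(T'')$ for every star forest $\pi$ on a set $S\subset T''\setminus T'$ of size $s$.}
Apply the reduction of Step 1 to $\Lambda_\pi$, with $T_0=T'$. We claim that at every stage each term is $K^G$ times a monomial with a coefficient in $\FF_S$, where:
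\begin{itemize}
\item $G$ is a simple graph obtained from $\pi$ by choosing a center in each single edge, and then adding edges between the centers of components other than isolated vertices;
\item the marked sites in $S$ are such centers, and no edge of $G$ joins two of them.
\end{itemize}
Initially this holds with $G=\pi$. At a later stage, write the coefficient in \eqref{top} as $\Psi=\sum_GK^G\Psi_G$. Each $\Psi_G$ is invariant by \eqref{indep}, so we can treat them separately, with $b_{S'}\in\FF_S$. A new factor $K_{ij}$ with $i,j\in S$ then joins two sites of $A$, one of which is no longer marked. This edge was not in $G$. The claim follows.

At the end of the reduction we have
\[
\Lambda_\pi\equiv\sum_GK^G\Psi_{\pi,G}\pmod{\cL_s(T'')},
\]
where $\Psi_{\pi,G}\in\cP_s(T')$ has coefficients in $\FF_S$. The graph $G$ determines $\pi$: the edges of $\pi$ are exactly the edges of $G$ that have an endpoint of degree one.

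Sum over the star forests on $S$. By \eqref{stars}, $\sum_{\pi,G}K^G\Psi_{\pi,G}$ lies in $\cL_s(T'')$. By the injectivity assumption it lies in $\cL_s(T')$. The latter space is spanned by polynomials with coefficients in $\FF_S$, and each $G$ occurs for only one $\pi$. So \eqref{indep} shows that every $\Psi_{\pi,G}$ lies in $\cL_s(T')$. Hence $\Lambda_\pi\in\cL_s(T'')$.

\emph{Step 3: there is $d_2\geq d_1$ such that, if $Z_0\subset Z$, $|Z_0|=d_1$ and $|Z|=d_2$, then $\cP_s(Z_0)$ lies in the span of the $\Lambda_\pi$ with $s$ vertices, all in $Z$.}
Let $\xi$ denote the vector of the linear coefficients $c_{i,z_p}$. It suffices to consider $\Psi\in\cP_s(Z_0)$ homogeneous in $\xi$, say of degree $m$. Write $\Psi=\tilde\Psi(\xi,\dots,\xi)$, where $\tilde\Psi$ is a symmetric $m$-linear form whose coefficients are polynomials in the other variables. By invariance, $\tilde\Psi$ vanishes when one argument comes from $\mathfrak g$.

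Choose disjoint sets $Z_1,\dots,Z_m\subset Z\setminus Z_0$ of $2P+2$ sites each. Let $g^r$ be a linear left inverse of the restriction of $\mathfrak g$ to $Z_r$, and replace the $r$th argument of $\tilde\Psi$ by $\xi-g^r(\xi|_{Z_r})$. This does not change $\Psi$. Since $\Psi$ is affine in each $c_i$, it is now a combination of products of factors that involve disjoint sets of sites. There are three kinds of factor.
\begin{itemize}
\item An invariant linear form on $\{i\}\cup Z_r$. By Lemma \ref{sym}(a), it is a combination of the $\ell_{jj'}$ on that set.
\item A coefficient $c_{i,\mu}$ with $q=\deg\mu\ge2$. For any $P+1$ sites $j\neq i$, the vectors $(\partial_{t_i}^pK_{ij})_{p\le P}$ form a basis, by Vandermonde's determinant. Take $q$ disjoint groups of $P+1$ unused sites. Then $c_{i,\mu}$ is a combination of the $c_i[A]$, where $A$ contains one site from each group.
\item A coefficient of $h$. The functions in \eqref{field} are linearly independent on every interval free of sources, as their singularities show. Hence the coefficient is a combination of values $h(t_j)$ at $(P+1)(|X|+1)$ unused sites.
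\end{itemize}
We give each factor its own unused sites. The number needed is bounded in terms of $s$, $n$ and $P$. Multiplying out proves the claim.

\emph{Step 4.}
For $|T_0|=d_1$, the dimension of $\cP_s(T_0)$ is at most some $n_0$ depending only on $s$, $n$ and $P$. Suppose that $|T|\ge d_1+(n_0+1)d_2$. Choose a chain $T_0\subset T_1\subset\dots\subset T_{n_0+1}\subset T$ with increments of size $d_2$. By Step 1 the maps $\cQ(T_l)\to\cQ(T_{l+1})$ are onto, so one of them is bijective.

For this $l$, let $Z=T_{l+1}\setminus T_l$, and choose $Z_0\subset Z$ of size $d_1$. The map $\cQ(Z_0)\to\cQ(T_{l+1})$ is zero by Steps 2 and 3, and onto by Step 1. Thus $\cQ(T_{l+1})=0$. One more application of Step 1 gives $\cQ(T)=0$.
\epf

\subsection{Construction of the Estimating Equation}

\pf{Proof of Theorem \ref{orth}}
For $2\le s\le Q$, put $P_s=3^{Q-s}P$. Take $\alpha=\alpha_0$, $X=\emptyset$ and $T=\{1,\dots,d\}$. Choose $d$ so large that Lemma \ref{sep} holds for each such $s$ at order $P_s$, and that $\binom d2>\dim\cP_2(T)$. The last requirement can be met because this dimension is $O(d)$.

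For real $(\beta,t)$, let $\mathcal A_s(\beta,t)$ be the linear map
\[
(a_S)_{|S|=s}\ \longmapsto\ \sum_S a_S\Lambda_S ,
\]
computed with exponent $\beta$ and restricted to order $P_s$. Its image lies in the space of invariant polynomials of weight $s$ that are affine in each $c_i$. The dimension of that space does not depend on $\beta$, since the operators $\partial_g$ do not depend on $\beta$ in the coordinates $k_pc_{i,z_p}$. The dimension is also constant in $t$ outside a proper algebraic set.

By Lemma \ref{sep}, $\mathcal A_s(\alpha_0,t)$ is onto this space for generic $t$, that is, for $t$ outside the zero set of a non-zero analytic function. Rank is lower semicontinuous. So, near any such point $(\alpha_0,t)$, all the maps $\mathcal A_s$ are onto and have constant rank. Their Moore--Penrose inverses and the projections on their kernels are then smooth in $(\beta,t)$.

By the choice of $d$, the kernel of $\mathcal A_2(\alpha_0,t)$ contains a vector $(a_{ij})$, not identically zero, whose entries are real polynomials in the $t_i$ and $K_{ij}$. We claim that
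\begin{equation}\label{signal}
\sum_{i<j}a_{ij}K_{ij}\log|t_i-t_j|
\end{equation}
is not identically zero. Suppose that it were. Continue it $n$ times around the hyperplane $t_i=t_j$, which adds $2\pi\sqrt{-1}\,n$ to one logarithm. Divide by $n$, and let $n\to\infty$ along a sequence on which $e^{-2\pi\sqrt{-1}\,n\alpha_0}\to1$. This gives $a_{ij}K_{ij}=0$ for every pair, a contradiction.

Choose a generic $t^0\in(0,1)^d$ at which \eqref{signal} is non-zero. On a small neighborhood $\mathcal U\times\mathcal V$ of $(\alpha_0,t^0)$, project the vector $(a_{ij}(t^0))$ on the kernel of $\mathcal A_2(\beta,t)$. Normalize the result so that \eqref{signal}, computed with exponent $\beta$, equals one. This defines smooth coefficients $a_S(\beta,t)$ for $|S|=2$.

We define the remaining coefficients recursively, with the $E_S$ computed at exponent $\beta$. Let $3\le s\le Q$. Suppose that, for every $s'<s$, the part of weight $s'$ of $\sum_{2\le|S|<s}a_SE_S$ vanishes at order $P_{s'}$. (The parts of weights $0$ and $1$ vanish identically.) By Lemma \ref{sym}(b), the part of weight $s$ is invariant at order $P_s$, and it is affine in each $c_i$. Apply the Moore--Penrose inverse of $\mathcal A_s$ to its negative to obtain $(a_S)_{|S|=s}$. By \eqref{stars}, adding these terms cancels the part of weight $s$ at order $P_s$ and does not change the lower weights. Set
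\[
\Phi_{\beta,t}(y)=\sum_{2\le|S|\le Q}a_S(\beta,t)\,[y_S]_\beta .
\]
Property (i) holds by construction.

For (ii), take $c=0$ and $h=0$. The contribution of $[y_S]_\beta$ to $B$ is $a_S(\beta,t)$ times the sum, over the perfect matchings $\mathcal M$ of $S$, of
\[
\prod_{ij\in\mathcal M}\big(|t_i-t_j|^{-\alpha}-|t_i-t_j|^{-\beta}\big).
\]
This sum vanishes at $\beta=\alpha$, and so does its $\beta$-derivative unless $|S|=2$. The derivative of $B$ at $\beta=\alpha$ is therefore \eqref{signal}, which equals one.
\epf

\end{document}
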